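# Replicator Exploration for Heavy-Tailed Bandits: Optimal High-Probability Regret in Every Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic $K$-armed bandits whose rewards have $p$-th moment at most $\nu$, where $p\in(1,2]$. Park, Cho and Lee (2026) gave a policy with closed-form propensities whose expected regret, summed up to a known horizon, is minimax optimal. Such a bound does not control the policy in use at a given round. We analyze heavy replicator exploration (H-RE), which has closed-form propensities and needs no horizon. When H-RE is tuned to a confidence level $\delta$, its action distribution in any round $t$ is within $O(\nu^{1/p}(K\log(1/\delta)/t)^{1-1/p})$ of optimal with probability $1-\delta$. This rate is best possible. It is the worst case of an explicit instance-dependent bound on the moments of the per-round regret, which implies both regret theorems of Park et al. and sharpens the gap-dependent one. We prove a finite-time lower bound that matches its sum on each instance with slack in the moment bound. We also bound the inverse propensities, which gives an optimal trade-off between regret and offline-evaluation error without an overlap assumption.

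## 1 INTRODUCTION

A bandit policy that runs on financial or advertising data has to cope with rewards whose variance may be infinite. Its logs are often reused to evaluate other policies by inverse propensity weighting (IPW), so its action probabilities should be known exactly. Park et al. (2026) met both needs with heavy Boltzmann exploration (H-BE). With $q=p/(p-1)$ and gaps $\Delta_i$, their Theorems 4 and 5 bound its expected regret at a known horizon $T$ by

$$O\Big(\nu^{1/p}K^{1/q}T^{1/p}+\sum_i\Delta_i\Big)\quad\text{and}\quad O\Big(\sum_{i:\Delta_i>0}\frac{\nu^{q-1}\log(T\Delta_i^q/K)+K}{\Delta_i^{q-1}}\Big).\tag{1}$$

These bounds average over both time and chance. They allow a policy to be poor in many individual rounds, or after an unlucky outlier. The accompanying IPW bound also assumes a lower bound on the propensities, and none is derived for H-BE.

The order of the first bound in (1) cannot be lowered. We strengthen what is bounded, and obtain the following results.

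- **A guarantee for each round.** For any chosen $L\ge1$, the $L$-norm of the regret of H-RE in round $t$ is $O(\phi(t/L))$, where $\phi$ is an explicit function of the gaps. The constant depends only on $p$, and ties are allowed. The choice $L=1$ gives (1) for all horizons at once, with the additive $K$ reduced to $\log(K/i)$ for the $i$-th best arm. The choice $L=\log(1/\delta)$ gives high-probability bounds.
- **Matching lower bounds.** The worst-case per-round rate is optimal in $K$, $t$ and $\delta$. Moreover, no policy with a comparable guarantee beats the summed bound by more than a constant factor on any instance whose moments are at most $\nu/2$.
- **Offline evaluation.** We bound the moments of the inverse propensities. A time-weighted IPW estimator then attains the best error compatible with the regret incurred.

## 2 PRELIMINARIES

There are $K\ge2$ arms with reward laws $\mathcal D_i$ and means $\mu_i$. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. For the analysis we order the arms so that $0=\Delta_1\le\dots\le\Delta_K$. In round $t$, a policy computes a distribution $\pi_t$ from the observed history, draws $I_t\sim\pi_t$, and receives $y_t\sim\mathcal D_{I_t}$.

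**Assumption 1 (Bubeck et al., 2013).** *For known $p\in(1,2]$ and $\nu>0$, every arm satisfies $\mathbb E_{X\sim\mathcal D_i}|X|^p\le\nu$.*

An *instance* is a tuple of laws satisfying Assumption 1. The per-round regret and the expected cumulative regret are

$$r_t=\sum_i\pi_{t,i}\Delta_i,\qquad R(T)=\sum_{t\le T}\mathbb E r_t .$$

We write $\sigma=\nu^{1/p}$, $q=p/(p-1)$, $\alpha=1/q$ and $\|X\|_L=(\mathbb E|X|^L)^{1/L}$. The symbol $\mathbb E_t$ denotes expectation given the history before round $t$. The letter $C$ denotes constants that depend only on $p$ and may change between occurrences.

Our benchmark is the nonincreasing function

$$\phi(n)=\min_{1\le m\le K}\Big\{\frac1m\sum_{i\le m}\Delta_i+\frac{\sigma^q}{n}\sum_{i>m}\Delta_i^{1-q}\Big\},\qquad n>0,\tag{2}$$

with $0^{1-q}=\infty$. It is the cost of playing uniformly on the best $m$ arms while exploring each other arm at rate $(\sigma/\Delta_i)^q/n$.

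## 3 RELATED WORK

**Randomized Exploration with Light Tails.** Maillard sampling (Bian and Jun, 2022; Qin et al., 2023) has explicit propensities. So does TS-Prod (Zimmert and Marinov, 2024), a linearization of Tsallis-INF (Zimmert and Seldin, 2021) on which our update is modeled. These works bound cumulative regret.

The closest per-round result is due to Zhan et al. (2025). For Tsallis-INF with bounded losses, they prove $\mathbb Er_t=O(K^5\Delta_{\min}^{-8}\log^4(2K)/t)$, where $\Delta_{\min}$ is the smallest positive gap. In that setting H-RE achieves $O(t^{-1}\sum_{\Delta_i>0}1/\Delta_i)$. Liu et al. (2024) give high-probability bounds, optimal up to logarithms, on the gap of every arm played. They rely on eliminating arms, which sets propensities to zero. Lattimore (2016, 2018) proved nearly matching finite-time upper and lower bounds on cumulative regret for Gaussian instances. Our instance-wise lower bound follows his plan of applying the assumed guarantee to an alternative instance.

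**Bandits with Heavy-Tailed Rewards.** Bubeck et al. (2013) introduced Robust UCB and proved the lower bound $\Omega(\sigma K^{1/q}T^{1/p})$. This order is attained by Robust MOSS (Wei and Srivastava, 2020) and by H-BE. HTINF (Huang et al., 2022) attains it under a sign condition on truncated losses, and Zhao et al. (2025) avoid that condition by adding a bonus. Agrawal et al. (2021) obtain the exact asymptotic constant, and Genalti and Metelli (2026) study unknown $(p,\nu)$. We do not address those two questions. All of these guarantees concern cumulative regret.

**Table 1:** Orders of the bounds for $\nu=1$. The gap-dependent bound is $\sum_{\Delta_i>0}\ell_i/\Delta_i^{q-1}$.

| Algorithm | Gap-independent | $\ell_i$ | Bound on $\mathbb Er_t$ | Closed-form randomization |
|---|---|---|---|---|
| Robust UCB | $(K\log T)^{1/q}T^{1/p}$ | $\log T$ | none | no |
| HTINF (extra assumptions) | $K^{1/q}T^{1/p}$ | $\log T$ | none | no |
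| H-BE (known $T$) | $K^{1/q}T^{1/p}$ | $\log(T\Delta_i^q/K)+K$ | none | yes |
| H-RE, $L=1$ | $K^{1/q}T^{1/p}$ | $\log(1+T\Delta_i^q/i)$ | $\phi(t)$ | yes |

## 4 PROPOSED METHOD

### 4.1 Algorithm

Let $\mathbf e_i$ be the $i$-th unit vector, and let $\operatorname{clip}$ be the projection onto $[-1/8,1/8]$.

> **Algorithm 1: Heavy Replicator Exploration (H-RE)**
>
> **Input:** $K$, $p$, $\nu$ and a real $L\ge1$. Set $a=120q$ and $\pi_1=(1/K,\dots,1/K)$.
>
> For $t=1,2,\dots$:
>
> 1. Draw $I_t\sim\pi_t$ and observe $y_t$.
> 2. Set $n_t=a^2K+t/L$ and $\omega_{t,i}=\pi_{t,i}^{1+\alpha}/\sum_j\pi_{t,j}^{1+\alpha}$.
> 3. Set $z_t=\operatorname{clip}\big(y_t/(\sigma(n_t\pi_{t,I_t})^{1/p})\big)$.
> 4. Update
> $$\pi_{t+1}=\pi_t+\frac1L\Big[z_t\,\pi_{t,I_t}(\mathbf e_{I_t}-\omega_t)+\frac a{n_t}(\pi_t-\omega_t)\Big].$$

The first term in the update moves mass toward an arm that has just paid well. The second moves mass from likely arms to unlikely ones. Lemma 6 shows that $\pi_t$ remains a positive probability vector. A round costs $O(K)$ operations and involves no root finding or simulation.

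The ingredients have precedents. For $p=2$, the linear update and the normalizing weights $\omega_t$ are those of TS-Prod, which also has a bonus of this form. A threshold proportional to $(t\pi_{t,i})^{1/p}$ appears in HTINF, and Zhao et al. (2025) use a bonus to absorb truncation bias. We take the bonus large enough to make the dynamics contract, and divide the step by $L$ to control higher moments.

### 4.2 Main Results

We start with offline evaluation. A target distribution $\rho$ on the arms has value $V_\rho=\sum_i\rho_i\mu_i$. We estimate it by

$$\hat V_\rho=\sum_{t\le T}\lambda_t\frac{\rho_{I_t}}{\pi_{t,I_t}}y_t,\qquad \lambda_t\propto\frac1{KL+t},\quad\sum_{t\le T}\lambda_t=1.$$

**Theorem 1 (Offline Evaluation).** *On every instance, H-RE satisfies*

$$\|1/\pi_{t,i}\|_L\le C\big(K+(t/L)(\Delta_i/\sigma)^q\big)\qquad\text{for all }t,i.$$

*For every $\rho$ and $T$, the estimator $\hat V_\rho$ is unbiased and*

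$$\mathbb E|\hat V_\rho-V_\rho|\le C\sigma\Big(\sum_i\rho_i^p\Big)^{1/p}\Big(L\log\Big(1+\frac T{KL}\Big)\Big)^{-1/q}.$$

The proof is in Appendix C. For the uniform target, the error is at most $C\sigma G^{-1/q}$ with $G=KL\log(1+T/(KL))$. We now state the main theorem.

**Theorem 2 (Per-round Regret Bound).** *On every instance and for every $t\ge1$, H-RE satisfies*

$$\|r_t\|_L\le C\,\phi(t/L).\tag{3}$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$r_t\le C\big(\log_2^2(2t)/\delta\big)^{1/L}\phi(t/L)\qquad\text{simultaneously for all }t\ge1.\tag{4}$$

The proof is in Appendix D. The next two corollaries are derived in Appendix E.

**Corollary 3 (Gap-independent Regret Bound).** *For all $t$ and $T$,*

$$\|r_t\|_L\le C\sigma(KL/t)^{1/q},\qquad \Big\|\sum_{t\le T}r_t\Big\|_L\le C\sigma(KL)^{1/q}T^{1/p}.$$

For $L=1$, this gives the first bound in (1) without knowledge of $T$. For $L=\log(1/\delta)\ge1$, Markov's inequality gives, in any given round,

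$$r_t\le C\sigma\big(K\log(1/\delta)/t\big)^{1/q}\quad\text{with probability at least }1-\delta.\tag{5}$$

No factor $\log K$ or $\log t$ appears. By (4), covering all $t\le T$ at once only requires adding $O(\log\log T)$ to $L$.

**Corollary 4 (Gap-dependent Regret Bound).** *For all $t$ and $T$,*

$$\|r_t\|_L\le C\sum_i\frac{\Delta_i}{i+(t/L)(\Delta_i/\sigma)^q},\qquad
\Big\|\sum_{t\le T}r_t\Big\|_L\le CL\sum_{i:\Delta_i>0}\frac{\sigma^q}{\Delta_i^{q-1}}\log\Big(1+\frac{T\Delta_i^q}{iL\sigma^q}\Big).$$

To compare with (1), take $L=\nu=1$. The logarithm is at most $\log(1+T\Delta_i^q/K)+\log(K/i)$. Thus the additive $K$ becomes $\log(K/i)$, whose average over the arms is below one. The abstract and table of Park et al. omit the additive term. Appendix F shows that no policy satisfies that shorter form uniformly in $K$ and the gaps.

**Theorem 5 (Lower Bounds).** *Consider any policy.*

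**(a)** *For every $t\ge1$ and $x\in(0,1/5]$, some instance has $\mathbb P(r_t\ge\sigma x)\ge\frac18\exp(-Ctx^q/K)$.*

**(b)** *Let $B,L\ge1$ and $T\ge CB^2KL$. Suppose that on every instance*

$$\Big\|\sum_{T/2<t\le T}r_t\Big\|_L\le B\Big(\sum_{t\le T}\phi(t/L)+L\sigma^q\sum_{i:\Delta_i>0}\Delta_i^{1-q}\Big).\tag{6}$$

*Then, on every instance whose $p$-th moments are at most $\nu/2$,*

$$R(T)\ge\frac1{CB^2}\sum_{t\le T}\phi(t/L).$$

**(c)** *Let $R$ be the regret at time $T$ when arm 1 always pays $\sigma/2$ and the other arms pay $0$. Every estimator of the value of the uniform target, based on $T$ rounds of this policy, has expected absolute error at least $\sigma(1+R/\sigma)^{-1/q}/C$ on some instance.*

The proof is in Appendix F. Part (a), a heavy-tailed form of the bound of Mannor and Tsitsiklis (2004), shows that (5) is optimal for $\delta\le1/16$.

Part (b) shows that the summed form of (3) is tight instance by instance. Some hypothesis is necessary, since a policy that always plays one arm has zero regret whenever that arm is best. Condition (6) holds for H-RE with $B=C$. It also holds for any policy with the simpler guarantee $\|r_t\|_L=O(L\sigma^qt^{-1}\sum_{\Delta_i>0}\Delta_i^{1-q})$.

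On the instance in part (c), Corollary 4 gives $R\le C\sigma G$ for $T\ge KL$. Hence the evaluation error $C\sigma G^{-1/q}$ is optimal for that level of regret.

## 5 REGRET ANALYSIS

From now on we rescale so that $\sigma=1$, and hence $\Delta_i\le2$. Fix a round $t$, write $n=n_t$ and $\pi=\pi_t$, and define $x_i$ by $\pi_{t+1,i}=\pi_i(1+x_i/L)$. The regret analysis uses the algorithm only through the next lemma.

**Lemma 6 (One step).** *We have $\sum_i\pi_ix_i=0$, $|x_i|\le1/4$ and $\mathbb E_tx_i^2\le6/n$. There are numbers $a_i\in[a-8,a+8]$ and $b\in\mathbb R$, determined by the past, such that*

$$n\,\mathbb E_tx_i=a_i-(\Delta_i+b)(n\pi_i)^\alpha\qquad\text{for all }i.\tag{7}$$

The number $\mu^*+b$ is a baseline against which all arms are compared. It can never be much larger than $\mu^*$.

**Lemma 7 (Baseline).** *If $b>0$, then $n\le C\sum_i(\Delta_i+b)^{-q}$.*

Both lemmas are proved in Appendix B.

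### 5.1 Proof Sketch of Theorem 2

The regret $r_t$ need not contract by itself, because a low baseline can let suboptimal arms keep their mass. However, a low baseline raises the probabilities of the best $m$ arms. We therefore study $Y=rA^{4q}$, where $A$ is, up to a shift and scaling, the average of $\pi_j^{-\alpha}$ over these arms.

If the baseline is low relative to $A$, then $A^{4q}$ falls faster than $r$ can grow. If the baseline is high, then Lemma 7 bounds $A$ deterministically, and (7) makes $r$ fall unless it is already of order $\phi$. So $Y$ contracts whenever it is above its target level. Since the steps have size $1/L$, the same computation applies to $Y^L$ with unchanged constants.

**Remark.** Inverse powers of the probability of the best arm are familiar potentials for Tsallis mirror descent. Other Lyapunov functions for bandit dynamics appear in Zhan et al. (2025) and Lattimore (2026). Multiplying such a potential by the regret itself is what gives us the exact dependence on the gaps. It also removes the need for the maximal inequality for robust means used by Park et al.

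## 6 CONCLUSION

Under a single moment bound, a horizon-free policy with explicit propensities can be near-optimal in every round with high probability, while producing logs that support offline evaluation. The results are theoretical and we report no experiments. The constants depend only on $p$, but they are large and have not been optimized.

# Supplementary Materials

## A Auxiliary Lemmas

We first quote three standard facts. The two lemmas after them are proved in Appendix G.

**Lemma 8.**

(i) (von Bahr and Esseen, 1965.) *Martingale differences $D_t$ satisfy $\mathbb E|\sum_tD_t|^p\le2\sum_t\mathbb E|D_t|^p$.*

(ii) (Ville, 1939.) *A nonnegative supermartingale with initial mean $c$ ever reaches a level $v>0$ with probability at most $c/v$.*

(iii) (Garivier et al., 2019.) *Let $\mathbb P,\mathbb P'$ be the laws of the first $T$ rounds of one policy on two instances, and let $T_i$ count the pulls of arm $i$. For every event $E$,*

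$$\sum_i\mathbb E[T_i]\,\mathrm{KL}(\mathcal D_i,\mathcal D_i')=\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2 .$$

Let $S(\epsilon)=\sum_i(\Delta_i+\epsilon)^{1-q}$. For $n>0$, let $\epsilon_n>0$ solve $S(\epsilon_n)=n\epsilon_n$, and put

$$w_i(n)=\frac1{n(\Delta_i+\epsilon_n)^q},\qquad\psi(n)=\sum_i\Delta_iw_i(n),\qquad\Phi(\tau)=\int_0^\tau\phi(n)\,dn .$$

**Lemma 9.**

(i) *$\epsilon_n$ decreases continuously from $\infty$ to $0$, and $n\epsilon_n^q$ is nonincreasing and at most $K$.*

(ii) *$\psi(n)\le\epsilon_n$ and $w_i(n)\le\min\{1/i,\,1/(n\Delta_i^q)\}$.*

(iii) *$\psi(n)\le\phi(n)\le C\psi(n)$.*

(iv) *$\int_0^\tau\epsilon_n\,dn\le\Phi(\tau)+2\tau\epsilon_\tau$.*

**Lemma 10.** *Let $P$ have mean $\mu$ and $p$-th moment at most $1/2$. If $g>0$ and $\mu+g\le7/8$, then some law $P'$ has mean $\mu+g$, $p$-th moment at most $1$, and $\mathrm{KL}(P,P')\le7(8g)^q$.*

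We also use the following inequality for positive $v,g,n,\Lambda$:

$$v\big(\Lambda-g(nv)^\alpha\big)\le\frac{\Lambda^{q+1}}{ng^q}.\tag{8}$$

It holds because the left side is at most $v\Lambda$ and is positive only if $v<\Lambda^q/(ng^q)$.

## B Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Assume inductively that $\pi$ is a positive probability vector. Put $Z=\sum_j\pi_j^{1+\alpha}$ and $c_{ij}=\pi_j(\mathbf 1\{i=j\}-\omega_i)/\pi_i$. Then

$$x_i=z_tc_{iI_t}+\frac an\sum_jc_{ij},\qquad \sum_jc_{ij}=1-\frac{\omega_i}{\pi_i},\qquad\sum_i\pi_ic_{ij}=0 .$$

The last identity gives $\sum_i\pi_ix_i=0$.

We have $c_{ii}\in[0,1]$. For $j\ne i$,

$$c_{ij}^2=\omega_j\,\pi_j^{1-\alpha}\pi_i^{2\alpha}/Z\le\omega_j\max_k\pi_k^{1+\alpha}/Z\le\omega_j .$$

Thus $|c_{ij}|\le1$ and $\sum_jc_{ij}^2\le2$. Convexity gives $Z\ge K^{-\alpha}$, so $0\le\omega_i/\pi_i\le\sqrt K$. The second term of $x_i$ therefore has modulus at most $a\sqrt K/n\le n^{-1/2}\le1/8$. Hence $|x_i|\le1/4$, which also closes the induction.

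Since $|z_t|\le1$, we have $\mathbb E_t[z_t^2\mid I_t=j]\le\mathbb E_t[|z_t|^p\mid I_t=j]\le1/(n\pi_j)$. It follows that $\mathbb E_tx_i^2\le2(2/n+1/n)=6/n$.

Finally, $|\operatorname{clip}(v)-v|\le8|v|^p$ for all real $v$. Therefore

$$n\pi_j\,\mathbb E_t[z_t\mid I_t=j]=(n\pi_j)^\alpha\mu_j+\beta_j,\qquad|\beta_j|\le8 .$$

Put $a_j=a+\beta_j$ and $g_j=a_j+(n\pi_j)^\alpha\mu_j$. Then

$$n\mathbb E_tx_i=\sum_jc_{ij}g_j=g_i-\frac{\pi_i^\alpha}{Z}\sum_j\pi_jg_j .$$

This is (7) with $b=(n^\alpha Z)^{-1}\sum_j\pi_jg_j-\mu^*$. ∎

*Proof of Lemma 7.* Averaging (7) under $\pi$ gives $\sum_i\pi_i(\Delta_i+b)(n\pi_i)^\alpha\le a+8$. By (8),

$$1\le\sum_i\pi_i\big(a+9-(\Delta_i+b)(n\pi_i)^\alpha\big)\le\frac{(a+9)^{q+1}}n\sum_i(\Delta_i+b)^{-q}.\qquad∎$$

## C Proof of Theorem 1

**Step 1: Inverse propensities.** Lemma 7 gives $b\le C_0(K/n)^\alpha$ for a constant $C_0\ge1$. Fix $i$, and put $U_t=1/\pi_{t,i}$ and $M_t=(n_t^\alpha\Delta_i+C_0K^\alpha)^q$. Then $(\Delta_i+b)(n\pi_i)^\alpha\le(M_t/U_t)^\alpha$.

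By Bernoulli's inequality, $(1+x_i/L)^{-L}\le(1+x_i)^{-1}\le1-x_i+\frac43x_i^2$. Lemma 6 and the bound $U^{L-\alpha}M^\alpha\le U^L+M^L$ give

$$\mathbb E_tU_{t+1}^L\le U_t^L\Big(1+\frac{16-a+(M_t/U_t)^\alpha}{n}\Big)\le\Big(1-\frac1n\Big)U_t^L+\frac{M_t^L}n .$$

The sequence $M_t$ is nondecreasing, and $U_1=K\le M_1$. By induction, $\|U_t\|_L\le M_t\le C(K+t\Delta_i^q/L)$.

**Step 2: The estimator.** Put $X_t=\rho_{I_t}y_t/\pi_{t,I_t}$, so that $\mathbb E_tX_t=V_\rho$. By Step 1 and Jensen's inequality,

$$\mathbb E|X_t-V_\rho|^p\le2^p\sum_i\rho_i^p\,\mathbb E\pi_{t,i}^{1-p}\le C\Big(\frac{KL+t}L\Big)^{p-1}\sum_i\rho_i^p .$$

Let $H=\sum_{t\le T}(KL+t)^{-1}\ge\frac12\log(1+T/(KL))$. Since $\lambda_t=1/(H(KL+t))$, Lemma 8(i) gives $\mathbb E|\hat V_\rho-V_\rho|^p\le C(LH)^{1-p}\sum_i\rho_i^p$. Taking $p$-th roots finishes the proof. ∎

## D Proof of Theorem 2

We may assume that some gap is positive. Fix a round $T$, put $N=n_T$, and let $m$ attain the minimum in (2) at $N$. Write

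$$f=\phi(N)\le\phi(T/L),\qquad u=(m/N)^\alpha,\qquad h=f+u .$$

For a positive probability vector $\pi$, define

$$r(\pi)=\sum_i\pi_i\Delta_i,\qquad A(\pi)=f+\frac1m\sum_{j\le m}(N\pi_j)^{-\alpha},\qquad Y(\pi)=r(\pi)A(\pi)^{4q}.$$

Jensen's inequality gives $A(\pi)\ge h$. Put $Y_t=Y(\pi_t)$, $s_t=N/n_t$ and $d=5q+2$. In Steps 1 and 2 we fix $t<T$, omit the argument $\pi_t$, and write $s=s_t\ge1$.

**Step 1: One-step change of $Y^L$.** Define two probability vectors by

$$\theta_i=\frac{\pi_i\Delta_i}{r}\ \ (1\le i\le K),\qquad\kappa_0=\frac fA,\quad\kappa_j=\frac{(N\pi_j)^{-\alpha}}{mA}\ \ (1\le j\le m),$$

and set $x_0=0$. The update multiplies $r$ by $\sum_i\theta_i(1+x_i/L)$ and $A$ by $\sum_j\kappa_j(1+x_j/L)^{-\alpha}$. By Jensen's inequality and $1+x\le(1+x/L)^L\le e^x$,

$$(Y_{t+1}/Y_t)^L\le\sum_{i,j}\theta_i\kappa_j\,e^{x_i}(1+x_j)^{-4}.$$

For $|x|,|y|\le1/4$ we have $e^x\le1+x+x^2$ and $(1+y)^{-4}\le\min\{4,\,1-4y+19y^2\}$. For the last bound, the Taylor remainder divided by $y^2$ is decreasing in $y$ and equals $1504/81<19$ at $y=-1/4$. These bounds give

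$$e^x(1+y)^{-4}\le1+x-4y+6x^2+26y^2.$$

Hence, by Lemma 6,

$$\mathbb E_t(Y_{t+1}/Y_t)^L\le1+\sum_i\theta_i\mathbb E_tx_i-4\sum_j\kappa_j\mathbb E_tx_j+\frac{192}n.\tag{9}$$

Let $b^-=\min\{b,0\}$ and

$$Q=\sum_i\pi_i(\Delta_i+b^-)(\Delta_i+b)(n\pi_i)^\alpha .$$

Every summand of $Q$ is nonnegative, whatever the sign of $b$. Since $\sum_i\pi_ix_i=0$, equation (7) gives

$$nr\sum_i\theta_i\mathbb E_tx_i=\sum_i\pi_i(\Delta_i+b^-)\,n\mathbb E_tx_i\le(a+8)r-Q .$$

Next, $\kappa_j(n\pi_j)^\alpha=s^{-\alpha}/(mA)$ for $1\le j\le m$, and $\frac1m\sum_{j\le m}\Delta_j\le f$. So (7) also gives

$$-n\sum_j\kappa_j\mathbb E_tx_j\le\frac{s^{-\alpha}(f+b)}A-(a-8)\Big(1-\frac fA\Big)\le\frac{s^{-\alpha}b+af}A-(a-8).$$

Substituting both bounds into (9), we obtain

$$\mathbb E_tY_{t+1}^L\le\Big(1+\frac\Gamma n\Big)Y_t^L,\qquad\Gamma=232-3a+\Lambda-\frac Qr,\qquad\Lambda=\frac{4(s^{-\alpha}b+af)}A.\tag{10}$$

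**Step 2: The two cases.** If $\Lambda\le a$, then $\Gamma\le232-2a\le-a$, because $a\ge240$.

Suppose instead that $\Lambda>a$. We first show that $b\le Csh$. This is clear if $b<u$. If $b\ge u$, Lemma 7 gives

$$n\le C\Big(mb^{-q}+\frac1b\sum_{i>m}\Delta_i^{1-q}\Big)\le CN\big((u/b)^q+f/b\big)\le\frac{CNh}b,$$

which proves the claim. Consequently $\Lambda A\le Csh$. Since $\Lambda>a$ and $A\ge h$,

$$A\le Csh\qquad\text{and}\qquad\Lambda\le Cs.\tag{11}$$

The condition $\Lambda>a$ also gives $b>s^\alpha(aA/4-af)\ge u-asf$. Put $D=2asf$. Every arm with $\Delta_i>D$ then satisfies $\Delta_i+b^-\ge\Delta_i/2$ and $\Delta_i+b\ge(\Delta_i+u)/2$. We drop the other summands of $Q$ and apply (8):

$$\begin{aligned}(\Gamma+a+1)r\le\Lambda r-Q&\le\Lambda D+\sum_{i:\Delta_i>D}\Delta_i\pi_i\Big(\Lambda-\frac{\Delta_i+u}4(n\pi_i)^\alpha\Big)\\&\le\Lambda D+\frac{4^q\Lambda^{q+1}}n\sum_i\frac{\Delta_i}{(\Delta_i+u)^q}.\end{aligned}$$

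The last sum is at most $u^{-q}\sum_{i\le m}\Delta_i+\sum_{i>m}\Delta_i^{1-q}=Nf$. By (11), the right side is thus at most $Cs^{q+2}f$. Multiplying by $A^{4q}$ and using (11) again gives

$$(\Gamma+a+1)Y_t\le Ms^d,\qquad M=C_1fh^{4q},$$

for a sufficiently large constant $C_1$. If $\Gamma+a>0$, it follows that

$$(\Gamma+a)Y_t^L\le\big((\Gamma+a+1)Y_t\big)^L\le(Ms^d)^L.$$

In every case, therefore, (10) yields

$$\mathbb E_tY_{t+1}^L\le\Big(1-\frac a{n_t}\Big)Y_t^L+\frac{(Ms_t^d)^L}{n_t}.\tag{12}$$

**Step 3: The initial value.** Since $n_1\le2a^2K$, we have $N/K\le Cs_1$. Also $\Delta_i\le2^q\Delta_i^{1-q}$, so

$$r_1\le f+2^qNf/K\le Cs_1f .$$

Next, $A(\pi_1)=f+(K/N)^\alpha$. If $m\ge K/2$, then $(K/N)^\alpha\le2u$. Otherwise $Nf\ge2^{-q}K$, and so $(K/N)^\alpha\le1\le Cs_1f$. In both cases $A(\pi_1)\le Cs_1h$. After enlarging $C_1$, we get $Y_1\le Ms_1^d$.

**Step 4: Iteration.** Let $W_t=(Y_t/(Ms_t^d))^L$. Since $d/n_t\le1/2$,

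$$(s_t/s_{t+1})^{dL}=\Big(1+\frac1{Ln_t}\Big)^{dL}\le e^{d/n_t}\le1+\frac{2d}{n_t}\le2 .$$

As $a\ge2d+2$, inequality (12) gives

$$\mathbb E_tW_{t+1}\le(1-2/n_t)W_t+2/n_t.\tag{13}$$

Together with $W_1\le1$, this shows that $\mathbb EW_t\le1$ for all $t\le T$. Because $A\ge h$,

$$r_t\le Y_t/h^{4q}=C_1s_t^d\,f\,W_t^{1/L}.\tag{14}$$

Taking $t=T$, where $s_T=1$, proves (3).

**Step 5: Uniformity in time.** By (13), the process $W_t+\sum_{k=t}^{T-1}2/n_k$ is a nonnegative supermartingale for $\lceil T/2\rceil\le t\le T$. Its initial mean is at most $1+2L\le3^L$, and $s_t\le2$ on this range. By Lemma 8(ii) and (14), for every $x>0$,

$$\mathbb P\Big(\max_{T/2\le t\le T}r_t>Cx\,\phi(T/L)\Big)\le x^{-L}.$$

Apply this with $T=2^j$ and $x=(2j^2/\delta)^{1/L}$ for each $j\ge1$. The failure probabilities sum to less than $\delta$. For $t\in[2^{j-1},2^j]$, we have $j\le\log_2(2t)$ and $\phi(2^j/L)\le\phi(t/L)$. This proves (4). ∎

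## E Proofs of Corollaries 3 and 4

Lemma 9(i)–(iii) gives

$$\phi(n)\le C(K/n)^\alpha\qquad\text{and}\qquad\phi(n)\le C\sum_i\frac{\Delta_i}{i+n\Delta_i^q}.$$

The per-round claims follow from (3). By Minkowski's inequality and the monotonicity of $\phi$,

$$\Big\|\sum_{t\le T}r_t\Big\|_L\le C\sum_{t\le T}\phi(t/L)\le CL\,\Phi(T/L).$$

Integrating the two bounds on $\phi$ gives the cumulative claims. ∎

## F Proof of Theorem 5

### F.1 Part (a)

Start from the instance in which every arm pays $0$. At least $K-1\ge K/2$ arms have $\mathbb E\pi_{t,i}\le1/2$. One of them, say $i$, is pulled at most $2t/K$ times in expectation up to round $t$. The event $E=\{\pi_{t,i}\le3/4\}$ has probability at least $1/3$.

Raise the mean of arm $i$ to $4x$ using Lemma 10. On the new instance, $E$ implies $r_t\ge x$. Lemma 8(iii) gives $\frac13\log(1/\mathbb P'(E))\le Ctx^q/K+\log2$, which is the claim. ∎

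### F.2 Part (b)

Fix an instance with moments at most $1/2$ and at least one positive gap. Its means lie in $[-3/4,3/4]$. Put $N=T/L$ and $\eta=c/B^2$, where $c\in(0,1)$ depends only on $p$ and is chosen in Step 3. By the assumption on $T$, we may suppose that $\eta N\ge2K$.

**Step 1: A cutoff time.** Let $\tau_*$ be the largest $\tau\le\eta N$ with $\Phi(\tau)\le\eta N\epsilon_\tau$. We claim that

$$\Phi(N)\le C\Phi(\tau_*)/\eta\qquad\text{and}\qquad\epsilon_{\tau_*}\le1.\tag{15}$$

If $\tau_*=\eta N$, the first claim follows from the concavity of $\Phi$. Otherwise $\Phi(\tau_*)=\eta N\epsilon_{\tau_*}$, and it follows from $\Phi(N)-\Phi(\tau_*)\le N\phi(\tau_*)\le CN\epsilon_{\tau_*}$.

For the second claim, define $\tau_1$ by $\epsilon_{\tau_1}=1$. Then $\tau_1\le K\le\eta N$ and $\Phi(\tau_1)\le2K\le\eta N$. Hence $\tau_*\ge\tau_1$.

**Step 2: An alternative instance.** Fix $i$ with $\Delta_i>0$. Put $\epsilon=\max\{\Delta_i,\epsilon_{\tau_*}\}\le2$, define $\tau\le\tau_*$ by $\epsilon_\tau=\epsilon$, and let $y=\tau/\tau_*$. By Lemma 10, we can raise the mean of arm $i$ to $\mu^*+\epsilon/16$ at a KL cost of at most $C\epsilon^q$. Primes refer to this new instance.

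For $j\ne i$ we have $\Delta_j'=\Delta_j+\epsilon/16$, and therefore

$$\sum_{j\ne i}(\Delta_j')^{1-q}\le CS(\epsilon)=C\tau\epsilon .$$

Taking $m=1$ in (2) gives $\phi'(n)\le C\tau\epsilon/n$. Alternatively, let $m$ count the arms with $\Delta_j'\le\epsilon_n$. The remaining arms have $\Delta_j'\ge(\Delta_j+\epsilon_n)/2$, so $\phi'(n)\le\epsilon_n+CS(\epsilon_n)/n\le C\epsilon_n$.

We use the first bound for $n>\tau$ and the second for $n\le\tau$. By Lemma 9(iv),

$$\Phi'(N)+\sum_{j\ne i}(\Delta_j')^{1-q}\le C\big[\Phi(\tau)+\tau\epsilon(1+\log(N/\tau))\big].$$

By Lemma 9(i), $\Phi(\tau)\le\eta N\epsilon_{\tau_*}\le\eta N\epsilon y^\alpha$. Also $\tau(1+\log(N/\tau))\le2\sqrt{\tau N}\le2\sqrt\eta\,Ny^\alpha$. On the alternative instance, the right side of (6) is therefore at most $CB\sqrt\eta\,T\epsilon y^\alpha$.

**Step 3: Change of measure.** Let $E=\{\sum_{T/2<t\le T}\pi_{t,i}\le T/4\}$. On the alternative instance, $E$ implies $\sum_{T/2<t\le T}r_t\ge T\epsilon/64$. By (6) and Markov's inequality,

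$$\mathbb P'(E)\le(CB\sqrt\eta\,y^\alpha)^L\le(e^{-4}y^\alpha)^L,$$

provided that $c$ is small enough. If $\mathbb ET_i\le T/8$, then $\mathbb P(E)\ge1/2$, and Lemma 8(iii) gives

$$C\epsilon^q\,\mathbb ET_i\ge2L+\tfrac{\alpha L}2\log(1/y)-\log2 .$$

In either case,

$$\mathbb ET_i\ge\frac LC\min\big\{N,\ \epsilon^{-q}(1+\log(1/y))\big\}.\tag{16}$$

**Step 4: Summation.** For $n\le\tau$, Lemma 9(i) gives $w_i(n)\le1/(n\epsilon_n^q)\le1/(\tau\epsilon^q)$. The range $\tau<n\le\tau_*$ is nonempty only if $\epsilon=\Delta_i$, and there $w_i(n)\le1/(n\epsilon^q)$. Since also $w_i\le1$, the integral $\int_0^{\tau_*}w_i(n)\,dn$ is at most the minimum in (16).

Multiply by $\Delta_i$ and sum over $i$. By Lemma 9(iii) and (15),

$$R(T)\ge\frac LC\int_0^{\tau_*}\psi(n)\,dn\ge\frac{\eta L}C\Phi(N)\ge\frac\eta C\sum_{t\le T}\phi(t/L).\qquad∎$$

**The additive term in (1) cannot be deleted.** Fix $K>3$ and $B_0\ge1$. Suppose that, for every $T$, some policy satisfies

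$$R(T)\le B_0\sum_{i:\Delta_i>0}\Delta_i^{1-q}\max\{1,\log(T\Delta_i^q/K)\}$$

on all instances. For $t\ge K\Delta_i^{-q}$ we have $\epsilon_t\le\Delta_i$, so $w_i(t)\ge2^{-q}/(t\Delta_i^q)$. Summing over $t$ and using $\psi\le\phi$ shows that (6) holds with $L=1$ and $B=CB_0$.

Now take the constant rewards $\frac12,\frac12-\gamma,0,\dots,0$, where $\gamma=(K/T)^\alpha$ and $T$ is large. By (2), $\phi(t)\ge\min\{\gamma/2,\gamma^{1-q}/t\}$. Part (b) gives $R(T)\ge\gamma^{1-q}\log(K/3)/(CB_0^2)$, whereas the assumed bound is at most $B_0(\gamma^{1-q}+CK\log T)$. Letting $T\to\infty$ forces $B_0^3\ge\log(K/3)/C$, so $B_0$ cannot be independent of $K$.

### F.3 Part (c)

On the given instance, the suboptimal arms are pulled $2R$ times in expectation. Raise each of their means to $g=c(1+R)^{-\alpha}$ using Lemma 10. For a small constant $c$, Lemma 8(iii) gives $\mathrm{KL}(\mathbb P,\mathbb P')\le14R(8g)^q\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

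The two values of the uniform target differ by at least $g/2$. Hence the two expected absolute errors of any estimator sum to at least $g/4$. ∎

## G Proofs for Auxiliary Lemmas

### G.1 Proof of Lemma 9

(i) The map $\epsilon\mapsto S(\epsilon)/\epsilon$ is a smooth bijection of $(0,\infty)$ with negative derivative, and $n\mapsto\epsilon_n$ is its inverse. The remaining claims follow from $n\epsilon_n^q=\sum_i(\epsilon_n/(\Delta_i+\epsilon_n))^{q-1}$.

(ii) Put $w=\sum_iw_i$. The equation $S(\epsilon_n)=n\epsilon_n$ can be rewritten as

$$\epsilon_n=\psi+w\epsilon_n.\tag{17}$$

So $\psi\le\epsilon_n$ and $w\le1$. Since $w_i$ is nonincreasing in $i$, we get $w_i\le1/i$. The other bound on $w_i$ is immediate.

(iii) For any $m$, Chebyshev's sum inequality and $w\le1$ give $\sum_{i\le m}w_i\Delta_i\le\frac1m\sum_{i\le m}\Delta_i$. Together with (ii), this shows that $\psi\le\phi$.

For the converse, let $m$ count the arms with $\Delta_i\le\epsilon_n$. For $i>m$ we have $\Delta_i^{1-q}/n\le2^q\Delta_iw_i$, so the second term in (2) is at most $2^q\psi$. If $\psi\ge\epsilon_n/4$, the first term is at most $4\psi$. Otherwise (17) gives $w\ge3/4$, while $\sum_{i>m}w_i\le\psi/\epsilon_n\le1/4$. The weights $w_1,\dots,w_m$ then sum to at least $1/2$ and lie within a factor $2^q$ of one another. Each is thus at least $2^{-q-1}/m$, and the first term is at most $2^{q+1}\psi$.

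(iv) We have $S'(\epsilon_n)=-(q-1)nw$. Differentiating $S(\epsilon_n)=n\epsilon_n$ and using (17) gives

$$\frac{d}{dn}(n\epsilon_n)=\frac{(q-1)w\,\epsilon_n}{1+(q-1)w}\ge\frac{w\epsilon_n}2=\frac{\epsilon_n-\psi(n)}2 .$$

Integrate over $(0,\tau]$ and use $\psi\le\phi$. ∎

### G.2 Proof of Lemma 10

We add a distant atom, as in Bubeck et al. (2013). Note that $|\mu|\le2^{-1/p}<3/4$. Put $v=\max\{1,(8g)^{1-q}\}$ and $\lambda=g/(v-\mu)$. Then

$$0<\lambda\le\frac{4g}v,\qquad1-\lambda\ge\frac{v-7/8}{v+3/4}\ge\frac1{14}.$$

The law $P'=(1-\lambda)P+\lambda\delta_v$ has mean $\mu+g$. If $v=1$, its $p$-th moment is clearly at most $1$. Otherwise $\lambda v^p\le4gv^{p-1}=1/2$, and the same conclusion holds. Finally,

$$\mathrm{KL}(P,P')\le-\log(1-\lambda)\le14\lambda\le56g(8g)^{q-1}=7(8g)^q.\qquad∎$$
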